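\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension reduction into $\ell_1$ and the Hamming cube, one set at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K$ be a $2\delta$-separated subset of the unit Euclidean ball whose Gaussian mean width satisfies $w(K)^2\ge C\log(1/\delta)$. We show that the least dimension $m$ in which $K$ embeds into $\ell_1^m$ with additive error $\delta$, by any map whatsoever, is $\delta^{-2}w(K)^2$ up to a power of $\log(1/\delta)$. So a Gaussian matrix is a nearly optimal embedding of each individual such set. The same holds for $\ell_p^m$ with $1\le p<2$, with constants depending on $p$. We also find, up to a power of $\log(1/\delta)$, the least number of hyperplanes in a $\delta$-uniform tessellation of a convex subset $K$ of the sphere. It is $\delta^{-2}\sup_r r\log N(K,r)$, provided that $K$ contains a cap of radius $8\delta$ and the supremum exceeds $C\log(1/\delta)$. The lower bounds come from a strengthening of Alon's theorem on perturbed identity matrices, in which the rank is replaced by the number of positive eigenvalues.
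\end{abstract}

\maketitle

\section{Introduction}

Let $K$ be a subset of the unit Euclidean ball $B_2^n$, and let
$$
w(K)=\E\sup_{x\in K}|\ip{g}{x}|,\qquad g\sim\mathcal N(0,I_n),
$$
be its Gaussian mean width. A Gaussian matrix with $m\sim\delta^{-2}w(K)^2$ rows, suitably scaled, sends $K$ into $\ell_1^m$ and changes no distance by more than $\delta$. This theorem of Schechtman \cite{Sch} is the first step in the work of Plan and Vershynin \cite{PV} on hyperplane tessellations. The matrix is chosen with no knowledge of $K$ beyond one number. Can a nonlinear map, designed for the particular set $K$, do much better? We show that it cannot, unless the mean width is very small.

Throughout the paper we assume that $0<\delta\le 1/16$, and we write
$$
L=\log(1/\delta).
$$

\begin{definition}[Embedding dimension, mean width at a given scale]
A map between metric spaces is a {\em $\delta$-isometric embedding} if it changes every distance by at most $\delta$. For $K\subseteq B_2^n$, let $m_p(K,\delta)$ be the least $m\ge1$ for which $K$ has a $\delta$-isometric embedding into $\ell_p^m$. A set is {\em $r$-separated} if its distinct points are at distance at least $r$. We put
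$$
w_r(K)=\sup\{w(T):\ T\subseteq K\text{ is $r$-separated in the Euclidean metric}\}.
$$
\end{definition}

Some cutoff of small scales is unavoidable. A set of diameter $\delta$ may be mapped to a point, however large its mean width is.

\begin{theorem}[Optimal embeddings into $\ell_p$]\label{thm:main}
Let $1\le p<2$. Let $K\subseteq B_2^n$ be any set with $w_{2\delta}(K)^2\ge C_pL$. Then
$$
\frac{c_p}{L^{p+9/2}}\cdot\frac{w_{2\delta}(K)^2}{\delta^2}\ \le\ m_p(K,\delta)\ \le\ C\,\frac{w_{\delta/3}(K)^2}{\delta^2}.
$$
Here $C$ is an absolute constant, and $C_p,c_p>0$ depend only on $p$.
\end{theorem}

The upper bound is Schechtman's theorem applied to a net. The new statement is the lower bound. If $K$ is $2\delta$-separated, both widths are equal to $w(K)$, and the Gaussian matrix itself is optimal up to a power of $\log(1/\delta)$. This loss depends neither on $n$ nor on the cardinality of $K$.

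\begin{remark}[The role of the target space]
The theorem is false for $p=2$, because $m_2(B_2^n,\delta)\le n$ for all $\delta$. For a Euclidean target, the factor $\delta^{-2}$ is needed by some sets \cite{LN} and not by others. For $p<2$ no structure of $K$ helps to avoid it, once $w_{2\delta}(K)^2\ge C_pL$.
\end{remark}

\subsection{Embeddings into the Hamming cube}

Now let $K\subseteq S^{n-1}$, $n\ge2$, with the geodesic distance $d(x,y)=\pi^{-1}\arccos\ip xy$. Given $m$ linear hyperplanes whose normals are the rows of a matrix $A$, write $d_A(x,y)$ for the proportion of them that separate $x$ from $y$. Following \cite{PV}, we speak of a {\em $\delta$-uniform tessellation} of $K$ if $|d_A-d|\le\delta$ on $K\times K$. The question raised in \cite{PV} is to find the least number $m(K,\delta)$ of hyperplanes in such a tessellation.

Let $b(K,\delta)$ be the least $m$ for which $(K,d)$ has a $\delta$-isometric embedding into the cube $\{-1,1\}^m$ with the normalized Hamming distance $d_H$. The map $x\mapsto\operatorname{sign}Ax$ shows that $b(K,\delta)\le m(K,\delta)$.

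\begin{theorem}[Mean width as an obstruction]\label{thm:cube}
Let $K\subseteq S^{n-1}$ be any set with $w_{7\delta}(K)^2\ge CL$. Then
$$
m(K,\delta)\ \ge\ b(K,\delta)\ \ge\ \frac{c}{L^4}\cdot\frac{w_{7\delta}(K)^2}{\delta^2}.
$$
\end{theorem}

\subsection{Uniform tessellations of convex sets}

A binary coordinate carries less information than a real one, and Theorem~\ref{thm:cube} is not always sharp. For convex sets we can identify the correct parameter. Let $N(K,r)$ be the covering number of $K\subseteq S^{n-1}$ in the metric $d$, and put
$$
h_\rho(K)=\sup_{r\ge\rho}\,r\log N(K,r),\qquad h(K)=\sup_{r>0}\,r\log N(K,r).
$$
For comparison, Sudakov's and Dudley's inequalities tie $w(K)^2$ to the smaller quantities $r^2\log N(K,r)$. We call $K$ {\em convex} if it contains the shortest arc between any two of its points that are not antipodal.

\begin{theorem}[Convex sets]\label{thm:convex}
Let $K\subseteq S^{n-1}$ be convex.
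\begin{enumerate}[(a)]
\item If $h_{2\delta}(K)\ge CL$, then
$$
\frac{c}{L^3}\cdot\frac{h_{2\delta}(K)}{\delta^2}\ \le\ b(K,\delta)\ \le\ CL^2\,\frac{h_{\delta/8}(K)}{\delta^2}.
$$
\item If $h(K)\ge CL$ and $K$ contains a cap of radius $8\delta$, then
$$
\frac{c}{L^3}\cdot\frac{h(K)}{\delta^2}\ \le\ b(K,\delta)\ \le\ m(K,\delta)\ \le\ CL^2\,\frac{h(K)}{\delta^2}.
$$
Independent uniformly distributed hyperplanes achieve the last bound with probability at least $1/2$.
\end{enumerate}
\end{theorem}

For the sets in part (b), this answers the question of \cite{PV} up to logarithmic factors. It also shows that no binary encoding, however it is adapted to $K$, improves on random hyperplanes by more than such factors.

\subsection{Optimality}

Plan and Vershynin conjectured that $\sup_\delta\delta^2m(K,\delta)$ is equivalent to $w(K)^2$ \cite[Section~1.7]{PV}. Theorem~\ref{thm:cube} gives a form of the lower estimate at each fixed accuracy. The upper estimate fails, even for the best choice of hyperplanes. Indeed, a cap $K$ of radius $8\delta$ in dimension $n\ge C\delta^{-2}$ has $w(K)^2\le C\delta^2n$, while $h(K)\ge\delta n$ by Lemma~\ref{lem:cap} below. Theorem~\ref{thm:main} shows that the quantity predicted in \cite{PV} is the right one for the target $\ell_1^m$.

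The hypothesis $w_{2\delta}(K)^2\ge C_pL$ in Theorem~\ref{thm:main} is sharp up to the constant. The regular simplex $\{e_i/\sqrt2:\ i\le N\}$ with $N=\lceil1/\delta\rceil$ has $w^2\sim L$, and it embeds isometrically into $\ell_p^N$. In Section~\ref{sec:examples} we show that some power of $L$ must be lost in Theorem~\ref{thm:main} when $p=1$. We also show there that convexity cannot be omitted from Theorem~\ref{thm:convex}(a). We do not determine the best powers of $L$, nor the order of $m(K,\delta)$ for general nonconvex sets.

\subsection{Related work: tessellations and binary embeddings}

The bound $m(K,\delta)\le C\delta^{-6}w(K)^2$ of \cite{PV} was improved by Oymak and Recht \cite{OR}. Dirksen, Mendelson and Stollenwerk \cite{DMS}, and then Dirksen and Strachan \cite{DS} on the sphere, found sets for which {\em Gaussian} hyperplanes require $m\gtrsim\delta^{-3}w(K)^2$. Bilyk and Lacey \cite{BL} proposed to measure $K$ by the Gaussian process whose canonical metric is $\sqrt d$. Our $h(K)$ is the square of the Sudakov functional of that process, so the choice of parameter in Theorem~\ref{thm:convex} goes back to them.

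For arbitrary embeddings, Yi, Caramanis and Price \cite{YCP} proved that the worst $N$-point set needs $c\delta^{-2}\log N/L$ bits. The lower bounds known to us that apply to every set and every map are of the order of the metric entropy. Examples are the bound $\log_2N(K,\delta)$ in \cite{PV} and the bounds of \cite{IST} for Euclidean targets. For a fixed finite set they stop growing as $\delta$ decreases.

\subsection{Related work: embeddings into $\ell_p^m$}

Chiclana and Iwen \cite{CI} adapted the counting argument of Larsen and Nelson \cite{LN} to arbitrary target norms. That method shows that some member of a large family of sets is hard to embed, and it gives no information on a prescribed set. Lower bounds for linear embeddings of worst-case subspaces of $L_p$ appear in \cite{LWW, Li}. For Euclidean spaces of fixed dimension see \cite{BLM}.

It is asked in \cite[Section~3.2]{PV} whether the factor $\delta^{-2}$ in Dvoretzky's theorem for $\ell_1^m$ is optimal. The special case $K=\frac12B_2^n$ of Theorem~\ref{thm:main} shows that it is, up to a power of $L$, whenever $n\ge CL$.

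\subsection{Overview of the argument}

Suppose that $N$ points with mutual distances between $1$ and $4$ are embedded with error $\e$. If the points are equidistant and the target is a Hamming cube, we obtain a matrix of rank at most $m+1$ that is entrywise close to the identity. A theorem of Alon \cite{Alon} then gives $m\gtrsim\e^{-2}\log N/\log(1/\e)$. A general set, however, need not contain a nearly equidistant subset of comparable entropy.

We use instead the corner of the function $s\mapsto|s|$ at zero. It implies that the distance matrix of {\em any} separated Euclidean set is close to the sum of an equidistant matrix and a matrix of negative type (Section~\ref{sec:gap}). We know nothing about the second summand except its sign, so all control of the rank is lost. The number of positive eigenvalues is still controlled. In Section~\ref{sec:inertia} we prove that Alon's bound holds for this number, even after a positive semidefinite matrix with small diagonal is subtracted.

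This extra freedom is used twice. In Section~\ref{sec:main} it lets us round the coordinates in $\ell_p^m$ very coarsely, with an error far larger than $\e$. In Section~\ref{sec:cube} it lets us discard all bits except those that distinguish two nearby points of a convex set.

Several ingredients are borrowed. Low-degree polynomials are used as in \cite{Alon}, and our test matrix is analogous to the Christoffel--Darboux test functions of \cite{MRRW}. Lemma~\ref{lem:scaling} is a version of the scaling theorems of Barthe \cite{Barthe} and Forster \cite{Forster}. Matrix scaling was applied to inertia by Kwan and Wigderson \cite{KW}. Rank arguments in $\ell_1^m$ based on discretizing the coordinates appear in the work of Alon and Pudl\'ak \cite{AP}.

\subsection{Notation}

The letters $C,c$ stand for positive absolute constants, and $C_p,c_p$ for positive constants depending on $p$. They may differ between occurrences, while $c_0,c_1,C_1$ are fixed. Logarithms are natural unless a base is shown, and $[N]=\{1,\dots,N\}$. The number $N(K,r)$ counts closed balls with centers in $K$. The coordinatewise product of $u,v\in\R^N$ is $uv$, and $\one=(1,\dots,1)$. For symmetric matrices, $\ip XY=\tr XY$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. A {\em cluster at scale $r$} is a set whose distinct points are at distances in $[r,4r]$.

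\section{Positive eigenvalues of perturbed identity matrices}\label{sec:inertia}

\begin{theorem}[Inertia]\label{thm:inertia}
Let $0<\e\le1/10$ and $N\ge\e^{-2}$. Let $B$ be a real symmetric $N\times N$ matrix with $B_{ii}=1$ and $|B_{ij}|\le\e$ for $i\ne j$. Let $R\succeq0$ satisfy $R_{ii}\le1/4$ for all $i$. Then the number of positive eigenvalues of $B-R$ is at least
$$
\frac{\log N}{400\,\e^2\log(1/\e)}.
$$
\end{theorem}

Alon's proof takes entrywise powers of $B$. A bound on the number of positive eigenvalues does not pass to such powers. We shall therefore take powers of the positive eigenspace only, and build from them a test matrix. The first lemma ensures that no coordinate carries too much weight.

\begin{lemma}[Scaling]\label{lem:scaling}
Let $U\subseteq\R^N$ be a subspace with $\one\in U$ and $\dim U\le N/3$. There is a nonzero $\omega\in\R^N$ such that all diagonal entries of the orthogonal projection onto $\omega U=\{\omega u:\ u\in U\}$ are at most $1/2$.
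\end{lemma}

\begin{proof}
For $S\subseteq[N]$, let $\rk S$ be the dimension of the restriction of $U$ to the coordinates in $S$. Choose a nonempty $S$ that minimizes $\theta=\rk S/|S|$. Then $0<\theta\le1/3$. Write a basis of the restriction as the columns of a matrix, and let $u_i\in\R^{\rk S}$, $i\in S$, be its rows. Consider
$$
F(t)=\log\det\Big(\sum_{i\in S}e^{t_i}u_iu_i^{\mathsf T}\Big)-\theta\sum_{i\in S}t_i,\qquad t\in\R^S.
$$

We claim that $F$ is bounded below. Given $t$, label $S$ as $[s]$ so that $t_1\ge\dots\ge t_s$. Let $G$ be the set of those $i$ for which $u_i$ is not in the span of $u_1,\dots,u_{i-1}$. Then $(u_i)_{i\in G}$ is a basis, and $|G\cap[j]|=\rk[j]\ge\theta j$, with equality for $j=s$. Summation by parts gives
$$
\sum_{i\in G}t_i-\theta\sum_{i\in S}t_i=\sum_{j<s}(t_j-t_{j+1})\big(|G\cap[j]|-\theta j\big)\ge0 .
$$
By the Cauchy--Binet formula, $F(t)\ge\log\big(\det(u_i)_{i\in G}\big)^2$. There are finitely many bases, so the claim follows.

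Hence $F(t)+\frac16(1+\|t\|_2^2)^{1/2}$ attains its minimum at some $t$, and $\partial_iF(t)\le1/6$ there. Put $\omega_i=e^{t_i/2}$ on $S$ and $\omega_i=0$ elsewhere. The $i$-th diagonal entry of the projection onto $\omega U$ is zero for $i\notin S$. For $i\in S$ it equals
$$
e^{t_i}u_i^{\mathsf T}\Big(\sum_{l\in S}e^{t_l}u_lu_l^{\mathsf T}\Big)^{-1}u_i=\partial_iF(t)+\theta\le\frac12 .\qedhere
$$
\end{proof}

\begin{lemma}[Test matrix]\label{lem:test}
Let $V\subseteq\R^N$ be a subspace of dimension $M$, let $k\ge1$ be an integer, and put $\Theta=e(1+M/k)$. Assume that $\Theta^k\le N/3$. Then there are a probability vector $\mu\in\R^N$ and a symmetric matrix $X$ such that
$$
0\preceq X\preceq\diag(\mu),\qquad XV=\{0\},\qquad \tr X\ge\frac12,\qquad \sum_{i\ne l}|X_{il}|\le\sqrt\Theta .
$$
\end{lemma}

\begin{proof}
Let $U_j$ be the span of all products of at most $j$ vectors of $V$, the empty product being $\one$. Then $U_0\subseteq U_1\subseteq\dots\subseteq U_k$ and $\dim U_k\le\binom{M+k}{k}\le\Theta^k$. Take $\omega$ from Lemma~\ref{lem:scaling} for $U=U_k$. Let $\Pi_j$ be the orthogonal projection onto $\omega U_j$, and let $q_j$ be its rank. Since $q_0=1$ and $q_k\le\Theta^k$, there is $j<k$ with $q_{j+1}\le\Theta q_j$. Define
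$$
X_{il}=\frac1{q_j}\,(I-\Pi_{j+1})_{il}\,(\Pi_j)_{il},\qquad \mu_i=\frac1{q_j}(\Pi_j)_{ii}.
$$

If $(\phi_\alpha)$ is an orthonormal basis of $\omega U_j$, then for every $z\in\R^N$,
$$
\ip{Xz}{z}=\frac1{q_j}\sum_\alpha\big\|(I-\Pi_{j+1})(z\phi_\alpha)\big\|_2^2 .
$$
This quantity lies between $0$ and $q_j^{-1}\sum_\alpha\|z\phi_\alpha\|_2^2=\sum_i\mu_iz_i^2$. It vanishes for $z\in V$, because then $z\phi_\alpha\in\omega U_{j+1}$. This proves the first two properties.

Since $\Pi_{j+1}\preceq\Pi_k$, the diagonal entries of $\Pi_{j+1}$ are at most $1/2$. Thus $\tr X=\sum_i\mu_i\big(1-(\Pi_{j+1})_{ii}\big)\ge1/2$. Finally, by the Cauchy--Schwarz inequality,
$$
\sum_{i\ne l}|X_{il}|\le\frac{\|\Pi_{j+1}\|_F\,\|\Pi_j\|_F}{q_j}=\sqrt{q_{j+1}/q_j}\le\sqrt\Theta.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inertia}]
Let $V$ be the span of the eigenvectors of $B-R$ with positive eigenvalues, and let $M=\dim V$. Put $k=\lfloor\log N/(2\log(1/\e))\rfloor$. Then $k\ge1$, and so $k\ge\log N/(4\log(1/\e))$. It suffices to rule out $M\le k/(100\e^2)$.

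In that case $\Theta\le2e/(100\e^2)<1/(16\e^2)$, and hence $\Theta^k\le N/16$. Take $X$ and $\mu$ from Lemma~\ref{lem:test}. The matrix $X$ is positive semidefinite with range in $V^\perp$, so $\ip{X}{B-R}\le0$. On the other hand,
$$
\ip XB\ge\frac12-\e\sqrt\Theta>\frac14,\qquad \ip XR\le\ip{\diag(\mu)}{R}\le\frac14 .
$$
This is a contradiction.
\end{proof}

\section{Toward the lower bounds: the gap of a distance matrix}\label{sec:gap}

A symmetric matrix $D^0$ with zero diagonal is of {\em negative type} if $\ip{D^0z}{z}\le0$ for all $z\perp\one$. If $P\succeq0$ has unit diagonal, then $(1-P_{ij})$ is of negative type. So is every nonnegative mixture of such matrices.

\begin{definition}[Gap]
A symmetric matrix $D$ with zero diagonal has {\em gap $\lambda$ up to error $\e$} if there is a matrix $D^0$ of negative type such that
$$
|D_{ij}-D^0_{ij}-\lambda|\le\e,\qquad i\ne j.
$$
\end{definition}

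This property passes to principal submatrices. It persists when $\lambda$ is decreased, since $\one\one^{\mathsf T}-I$ is of negative type. Changing the off-diagonal entries by at most $\e'$ adds at most $\e'$ to the error.

\subsection{Separated sets have a gap}

\begin{lemma}[Euclidean distance]\label{lem:gapE}
Let $1\le p<2$ and $0<\e\le1/e$. If $x_1,\dots,x_N\in\R^n$ are $1$-separated, then the matrix $(\|x_i-x_j\|_2^p)$ has gap
$$
\lambda=\frac{\log^{-p/2}(1/\e)}{\Gamma(1-p/2)}\le1
$$
up to error $\e$.
\end{lemma}

\begin{proof}
For $s\ge0$ we have
$$
s^p=\frac{p}{2\Gamma(1-p/2)}\int_0^\infty(1-e^{-ts^2})\,t^{-1-p/2}\,dt .
$$
Put $s=\|x_i-x_j\|_2$ and split the integral at $t=\log(1/\e)$. The Gaussian kernel is positive semidefinite, so the first part defines a matrix of negative type. In the second part $e^{-ts^2}\le\e$ for $i\ne j$, so this part lies in $[(1-\e)\lambda,\lambda]$.
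\end{proof}

\begin{lemma}[Geodesic distance]\label{lem:gapS}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<r\le1$. Every $r$-separated subset of $(S^{n-1},d)$ has a subset, containing at least half of its points, whose distance matrix has gap $c_0r/\sqrt L$ up to error $\delta$.
\end{lemma}

\begin{proof}
The pairs $\{x,y\}$ with $d(x,-y)<r/2$ are disjoint, since the set is $r$-separated. Remove one point from each such pair. Any two remaining points satisfy $r/2\le d(x,y)\le1-r/2$, and therefore $|\ip xy|\le\cos(\pi r/2)\le e^{-r^2}$.

The Taylor series of the arcsine gives
$$
d(x,y)=\sum_{j\ge0}\gamma_j\big(1-\ip xy^{2j+1}\big),\qquad \gamma_j=\frac{\binom{2j}{j}}{\pi4^j(2j+1)}\ge\frac{c}{(j+1)^{3/2}},\qquad\sum_{j\ge0}\gamma_j=\frac12 .
$$
Let $J=\lceil L/r^2\rceil$. By the Schur product theorem, the terms with $j<J$ form a matrix of negative type. For $j\ge J$ and $x\ne y$ we have $|\ip xy|^{2j+1}\le\delta$. So the matrix has gap $\sum_{j\ge J}\gamma_j\ge c_0r/\sqrt L$ up to error $\delta$.
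\end{proof}

\subsection{A gap forces many coordinate values}

The next lemma is the only place where Theorem~\ref{thm:inertia} is used. Its point is that the approximation error is compared with $\lambda$, and not with the much smaller number $\e$.

\begin{lemma}[Coarse approximation]\label{lem:values}
Let $1\le p\le2$ and $y_i,y_i'\in\R^m$ for $i\in[N]$. Assume that the matrix $D=(\|y_i-y_j\|_p^p)$ has gap $\lambda$ up to error $\e$, where $0<\e\le\lambda/10$. Assume also that
$$
\|y_i-y_i'\|_p^p\le\lambda/8,\qquad i\in[N].
$$
Let $Q=\sum_{k=1}^m\big(|\{y_i'(k):\ i\in[N]\}|-1\big)$. Then
$$
\log N\le C\log(\lambda/\e)\,\big[(\e/\lambda)^2Q+1\big].
$$
\end{lemma}

\begin{proof}
We may assume that $N\ge(\lambda/\e)^2$. Let $V\subseteq\R^N$ be the span of the vectors $(\varphi(y_i'(k)))_{i\in[N]}$, where $k\in[m]$ and $\varphi:\R\to\R$ is arbitrary. Then $\one\in V$ and $\dim V\le Q+1$.

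By Schoenberg's theorem \cite{Schoenberg}, there is a map $\chi$ from $\R$ to a Hilbert space with $\|\chi(s)-\chi(t)\|^2=|s-t|^p$. Put $u_i=(\chi(y_i(k)))_{k\le m}$ and $u_i'=(\chi(y_i'(k)))_{k\le m}$, so that $D_{ij}=\|u_i-u_j\|^2$. For $z\perp V$ we have $\sum_iz_i=0$ and $\sum_iz_iu_i'=0$. Hence
$$
-\ip{Dz}{z}=2\Big\|\sum_iz_iu_i\Big\|^2=2\Big\|\sum_iz_i(u_i-u_i')\Big\|^2=\lambda\ip{Rz}{z},
$$
where $R_{ij}=\frac2\lambda\ip{u_i-u_i'}{u_j-u_j'}$. Note that $R\succeq0$ and $R_{ii}\le1/4$.

The gap assumption says that $D=D^0+\lambda\one\one^{\mathsf T}-\lambda B$, where $D^0$ is of negative type, $B_{ii}=1$, and $|B_{ij}|\le\e/\lambda$ for $i\ne j$. So $-\ip{Dz}{z}\ge\lambda\ip{Bz}{z}$ for $z\perp V$. Thus the quadratic form of $B-R$ is nonpositive on $V^\perp$, and $B-R$ has at most $Q+1$ positive eigenvalues. It remains to apply Theorem~\ref{thm:inertia} with $\e/\lambda$ in place of $\e$.
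\end{proof}

\subsection{From clusters to the whole set}

\begin{lemma}[Summing over scales]\label{lem:scales}
Let $K$ be a subset of $(B_2^n,\|\cdot\|_2)$ or of $(S^{n-1},d)$. Let $\alpha\in\{1,2\}$, $a\ge0$ and $a'\ge1$. Assume that for all $r\in[2\delta,2]$, every cluster in $K$ at scale $r$ has at most $\exp(ar^{-\alpha}+a')$ points.
\begin{enumerate}[(a)]
\item For $r\in[2\delta,2]$, the largest size $P(r)$ of an $r$-separated subset of $K$ satisfies
$$
\log N(K,r)\le\log P(r)\le2ar^{-\alpha}+a'\log_2(4/r).
$$
\item If $\alpha=2$, every $2\delta$-separated set $T\subseteq K$ satisfies $w(T)^2\le C(aL^2+a')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A maximal $r$-separated set is an $r$-net, so $N(K,r)\le P(r)$. In particular $K$ is covered by $P(2r)$ balls of radius $2r$. Each of them meets an $r$-separated set in a cluster at scale $r$. Thus $\log P(r)\le\log P(2r)+ar^{-\alpha}+a'$. We iterate this inequality and use $P(r)=1$ for $r>2$.

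(b) We have $N(T,r)\le P(\max(r,2\delta))$. Dudley's inequality \cite[Theorem~11.17]{LT} applies in either metric, since $\|x-y\|_2\le\pi d(x,y)$ on the sphere. It gives
$$
w(T)\le1+C\int_0^2\sqrt{\log N(T,r)}\,dr\le1+C\int_0^2\Big(\frac{\sqrt a}{\max(r,2\delta)}+\sqrt{a'\log_2(4/r)}\Big)dr .
$$
The right side is at most $C(L\sqrt a+\sqrt{a'})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} on embeddings into $\ell_p$}\label{sec:main}

\subsection{Rounding the coordinates}

An arbitrary embedding may have coordinates of very different sizes. We round the moderate ones on a geometric grid. The very large ones carry little entropy, and we freeze them by passing to a subset.

\begin{lemma}[Rounding]\label{lem:round}
Let $1\le p\le2$ and $\eta,\beta\in(0,1/2]$. Let $y_1,\dots,y_N\in\R^m$ satisfy $\|y_i\|_p\le5$. There are a set $S\subseteq[N]$ with
$$
\log|S|\ge\log N-\beta m\log(3e/\beta)
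$$
and vectors $y_i'$, $i\in S$, with $\|y_i-y_i'\|_p\le6\eta$, such that
$$
|\{y_i'(k):\ i\in S\}|\le C\eta^{-1}\log\frac1{\eta\beta},\qquad k\in[m].
$$
\end{lemma}

\begin{proof}
Put $\sigma=\eta m^{-1/p}$ and $\tau=5\eta^{-1}(\beta m)^{-1/p}$. We obtain $y_i'$ by rounding each coordinate $s$ of $y_i$ toward zero, as follows:
\begin{itemize}
\item to $0$, if $|s|<\sigma$;
\item to the next number of the form $\pm\sigma(1+\eta)^j$, $j=0,1,2,\dots$, if $\sigma\le|s|\le\tau$;
\item to the next integer multiple of $\eta\tau$, if $|s|>\tau$.
\end{itemize}
In each case the error is at most $\sigma+\eta|s|$. So $\|y_i-y_i'\|_p\le\eta+5\eta$.

Write the part of $y_i'$ that comes from the third case as $\eta\tau\nu_i$. Here $\nu_i\in\Z^m$ has support exactly $\{k:\ |y_i(k)|>\tau\}$, and
$$
\|\nu_i\|_1\le\|\nu_i\|_p^p\le\Big(\frac5{\eta\tau}\Big)^p=\beta m .
$$
There are at most $\binom{2m+\lfloor\beta m\rfloor}{\lfloor\beta m\rfloor}\le(3e/\beta)^{\beta m}$ such integer vectors. Let $S$ be a largest set of indices on which $\nu_i$ takes a single value $\nu$. If $\nu(k)\ne0$, then $y_i'(k)$ is constant on $S$. Otherwise it takes at most $3+2\log(\tau/\sigma)/\log(1+\eta)$ values, and $\tau/\sigma\le5\eta^{-2}\beta^{-1}$.
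\end{proof}

\subsection{A single scale}

\begin{proposition}[Size of a cluster]\label{prop:cluster}
Let $1\le p<2$, $0<\e\le1/2$ and $\Lambda=\log(1/\e)$. If a Euclidean cluster $x_1,\dots,x_N$ at scale $1$ has an $\e$-isometric embedding into $\ell_p^m$, then
$$
\log N\le C_p\big(\e^2m\,\Lambda^{p+5/2}+\Lambda\big).
$$
\end{proposition}

\begin{proof}
Let $y_i$ be the image of $x_i$, and translate so that $y_1=0$. The points $y_i$ are $\frac12$-separated and have norm at most $5$. Comparing volumes gives $N\le21^m$. So we may assume that $\e$ is smaller than any given constant depending on $p$.

We have $\big|\|y_i-y_j\|_p^p-\|x_i-x_j\|_2^p\big|\le p\,5^{p-1}\e\le10\e$. By Lemma~\ref{lem:gapE}, the matrix $(\|y_i-y_j\|_p^p)$ has gap $\lambda=\Lambda^{-p/2}/\Gamma(1-p/2)$ up to error $11\e$. Since $\e$ is small, $11\e\le\lambda/10$.

Apply Lemma~\ref{lem:round} with $\eta=\lambda^{1/p}/48=c_p\Lambda^{-1/2}$ and $\beta=\e^2$. Then $(6\eta)^p\le\lambda/8$ and $\log|S|\ge\log N-C\e^2m\Lambda$. Lemma~\ref{lem:values} applies to the points indexed by $S$, with $Q\le C_pm\Lambda^{3/2}$. It yields
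$$
\log|S|\le C_p\Lambda\,\big[\e^2\Lambda^p\cdot m\Lambda^{3/2}+1\big].\qedhere
$$
\end{proof}

\subsection{The lower bound}

Suppose that $K$ has a $\delta$-isometric embedding into $\ell_p^m$. Take a cluster in $K$ at scale $r\in[2\delta,2]$, and divide both the cluster and its image by $r$. Proposition~\ref{prop:cluster} applies with $\e=\delta/r$ and $\Lambda\le2L$. So the hypothesis of Lemma~\ref{lem:scales} holds with $\alpha=2$, $a=C_p\delta^2mL^{p+5/2}$ and $a'=C_pL$. Part (b) of that lemma gives
$$
w_{2\delta}(K)^2\le C_p\,\delta^2mL^{p+9/2}+C_pL .
$$
If the constant in the hypothesis of the theorem is large enough, the last term is at most $\frac12w_{2\delta}(K)^2$. The lower bound follows.

\subsection{The upper bound}

We use Schechtman's theorem \cite{Sch} in the form given in \cite[Theorem~11.1.5]{V}. If $A$ is a standard Gaussian $m\times n$ matrix, and $\|\cdot\|$ is a norm on $\R^m$ with $\|\cdot\|\le\kappa\|\cdot\|_2$, then every bounded set $W\subset\R^n$ satisfies
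$$
\E\sup_{u\in W}\big|\|Au\|-\E\|Au\|\big|\le C\kappa\,w(W).
$$
For the $\ell_p$ norm we have $\kappa=m^{1/p-1/2}$ and $\E\|Au\|_p=\gamma\|u\|_2$, where $\gamma\ge\sqrt{2/\pi}\,m^{1/p}$.

Let $T$ be a maximal $\frac\delta3$-separated subset of $K$, and take $W=T-T$. Some realization of $A/\gamma$ changes the distances in $T$ by at most $Cw(T)/\sqrt m$. This is at most $\delta/3$ once $m\ge C\delta^{-2}w_{\delta/3}(K)^2$. Composing with a nearest point map $K\to T$ adds at most $2\delta/3$ to the error. Theorem~\ref{thm:main} is proved. \qed

\section{Proofs of Theorems~\ref{thm:cube} and \ref{thm:convex} on the Hamming cube}\label{sec:cube}

In this section, clusters, nets and separated sets refer to the metric $d$. For the lower bounds we fix a $\delta$-isometric embedding $f:K\to\{-1,1\}^m$. Note that $d_H(f(x),f(x'))$ is the $\ell_1$ distance between $f(x)/2m$ and $f(x')/2m$. Note also that $f$ is injective on $2\delta$-separated sets.

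\subsection{Proof of Theorem~\ref{thm:cube}}

We claim that a cluster of $N$ points at scale $r\in[2\delta,1]$ satisfies
\begin{equation}\label{eq:general}
\log N\le C\big(\delta^2mL^2/r^2+L\big).
\end{equation}
Put $\lambda=c_0r/\sqrt L$. If $\lambda<20\delta$, then \eqref{eq:general} follows from $N\le2^m$. Otherwise, Lemma~\ref{lem:gapS} provides at least $N/2$ points $x_i$ for which the $\ell_1$ distances between the vectors $y_i=f(x_i)/2m$ have gap $\lambda$ up to error $2\delta$. Lemma~\ref{lem:values} with $y_i'=y_i$ and $Q\le m$ gives \eqref{eq:general}.

Clusters at scales $r>1$ have at most one point. A set that is $7\delta$-separated in the Euclidean metric is $2\delta$-separated in $d$. So Lemma~\ref{lem:scales}(b) yields $w_{7\delta}(K)^2\le C(\delta^2mL^4+L)$, and the theorem follows. \qed

\subsection{Moving a cluster between two of its points}

For convex sets we must gain a factor $r$ in \eqref{eq:general}. We shrink the cluster so that it lies almost on an arc of length about $r$. Only about $rm$ bits distinguish the endpoints of this arc, and the other bits will be nearly constant on the new set.

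\begin{lemma}[Shrinking]\label{lem:shrink}
Let $K\subseteq S^{n-1}$ be convex, and let $x_1,\dots,x_N\in K$, $N\ge2$, be a cluster at scale $r\le1/16$. For every $\kappa\in(0,1]$ there are $\frac{\kappa r}2$-separated points $z_1,\dots,z_N\in K$ such that
$$
d(x_1,z_i)+d(z_i,x_2)-d(x_1,x_2)\le72\kappa^2r,\qquad i\in[N].
$$
\end{lemma}

\begin{proof}
Let $o\in K$ be the midpoint of the arc from $x_1$ to $x_2$. Then $d(o,x_i)\le6r<1/2$. The exponential map at $o$ takes the open ball of radius $\pi/2$ in the tangent space onto the open hemisphere centered at $o$. Both sets are convex, and the singular values of the differential lie in $[2/\pi,1]$. So for $\xi,\xi'$ in this ball,
$$
\tfrac2\pi\|\xi-\xi'\|_2\le\pi\,d(\exp_o\xi,\exp_o\xi')\le\|\xi-\xi'\|_2 .
$$
Write $x_i=\exp_o\xi_i$ and put $z_i=\exp_o(\kappa\xi_i)$. These points lie in $K$ by convexity, and $d(z_i,z_j)\ge2\kappa r/\pi$ for $i\ne j$.

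Next, $\xi_2=-\xi_1$, $\,2\|\xi_1\|_2=\pi d(x_1,x_2)\ge\pi r$, and $\|\xi_i\|_2\le6\pi r$. Therefore
\begin{align*}
\pi\big[d(x_1,z_i)+d(z_i,x_2)\big]&\le\|\xi_1-\kappa\xi_i\|_2+\|\xi_1+\kappa\xi_i\|_2\le2\big(\|\xi_1\|_2^2+\kappa^2\|\xi_i\|_2^2\big)^{1/2}\\
&\le2\|\xi_1\|_2+\frac{\kappa^2\|\xi_i\|_2^2}{\|\xi_1\|_2}\le\pi\big[d(x_1,x_2)+72\kappa^2r\big].\qedhere
\end{align*}
\end{proof}

\begin{proposition}[Clusters in convex sets]\label{prop:convex}
If $K$ is convex, then a cluster of $N$ points in $K$ at scale $r\in[2\delta,1]$ satisfies
$$
\log N\le C\big(\delta^2mL^3/r+L\big).
$$
\end{proposition}

\begin{proof}
For $r>1/16$ this follows from \eqref{eq:general}. So let $r\le1/16$ and $N\ge2$. Put $c_1=c_0/1152$ and $C_1=48/(c_0c_1)$.

Suppose first that $r\le C_1\delta L$. The images of the points are distinct, and they lie in a Hamming ball of radius $5r<1/2$. Hence
$$
\log N\le5rm\log\frac{e}{5r}\le CrmL\le C\delta^2mL^3/r .
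$$

Now suppose that $r>C_1\delta L$. Apply Lemma~\ref{lem:shrink} with $\kappa=c_1/\sqrt L$, and put $y_i=f(z_i)/2m$. By Lemma~\ref{lem:gapS}, after at most half of the indices are discarded, the matrix $(\|y_i-y_j\|_1)$ has gap
$$
\lambda=\frac{c_0c_1r}{2L}\ge24\delta
$$
up to error $2\delta$. Let $I$ be the set of coordinates in which $f(x_1)$ and $f(x_2)$ differ, so that $|I|\le5rm$. Let $y_i'$ agree with $y_i$ on $I$ and with $f(x_1)/2m$ outside $I$. Checking one coordinate at a time, we find that
\begin{align*}
\|y_i-y_i'\|_1&=\tfrac12\big[d_H(f(x_1),f(z_i))+d_H(f(z_i),f(x_2))-d_H(f(x_1),f(x_2))\big]\\
&\le36\kappa^2r+\tfrac32\delta\le\frac\lambda{16}+\frac\lambda{16}.
\end{align*}
So Lemma~\ref{lem:values} applies with $Q\le5rm$. It gives $\log(N/2)\le CL\,[(\delta L/r)^2\,rm+1]$, as required.
\end{proof}

We now apply Lemma~\ref{lem:scales}(a) with $\alpha=1$. Since $r\log_2(4/r)$ is bounded on $(0,1]$, every convex set $K$ satisfies
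\begin{equation}\label{eq:convexlower}
h_{2\delta}(K)\le C\big(\delta^2L^3\,b(K,\delta)+L\big).
\end{equation}

\subsection{Random hyperplanes on a net}

The upper bounds use a standard chaining argument, for which convexity is not needed. Let $A$ be a standard Gaussian $m\times n$ matrix with rows $a_i$. Recall that $\E d_A(x,y)=d(x,y)$.

\begin{lemma}[Chaining]\label{lem:chain}
Let $K\subseteq S^{n-1}$, let $J\ge1$ be an integer, and put $\rho=2^{-J}$. Let $T$ be a $\rho$-net of $K$ with $|T|=N(K,\rho)$. Then
$$
\E\max_{x,y\in T}|d_A(x,y)-d(x,y)|\le CJ\Big(\sqrt{\frac{1+h_\rho(K)}{m}}+\frac{1+\log|T|}{m}\Big).
$$
\end{lemma}

\begin{proof}
Let $T_j$, $0\le j\le J$, be $2^{-j}$-nets of $K$ of minimal size, with $T_J=T$. Let $\pi_j:T_j\to T_{j-1}$ be nearest point maps, and put $Z=d_A-d$. For $x,y\in T_j$, the increment $Z(x,y)-Z(\pi_jx,\pi_jy)$ is a centered average of $m$ independent variables with values in $[-1,1]$. Each variable vanishes unless its hyperplane separates $x$ from $\pi_jx$ or $y$ from $\pi_jy$. Its variance is therefore at most $2^{2-j}$. Bernstein's inequality and a union bound give
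$$
\E\max_{x,y\in T_j}|Z(x,y)-Z(\pi_jx,\pi_jy)|\le C\sqrt{\frac{2^{-j}(1+\log|T_j|)}{m}}+C\,\frac{1+\log|T_j|}{m}.
$$
We sum over $j\in[J]$, noting that $T_0$ is a single point and that $Z(x,x)=0$.
\end{proof}

\begin{lemma}[Sets that contain a cap]\label{lem:cap}
If $K\subseteq S^{n-1}$ contains a cap of radius $8\delta$, then
$$
\delta n\le h_{2\delta}(K)\le h(K)\le4h_{2\delta}(K).
$$
\end{lemma}

\begin{proof}
The measure of a cap of radius $r$ is proportional to $v(r)=\int_0^{\pi r}\sin^{n-2}u\,du$. Since $\sin4u\ge2\sin u$ on $[0,\pi/8]$, we have $v(8\delta)\ge2^nv(2\delta)$. So $N(K,2\delta)\ge2^n$, which gives the first inequality.

Let $r<2\delta$. By concavity of the sine, $v(3\delta)\le(6\delta/r)^nv(r/2)$. So a cap of radius $2\delta$ contains at most $(6\delta/r)^n$ points of an $r$-separated set. Hence
$$
r\log N(K,r)\le r\log N(K,2\delta)+rn\log(6\delta/r)\le h_{2\delta}(K)+3\delta n .\qedhere
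$$
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

The lower bound in (a) follows from \eqref{eq:convexlower}. The lower bound in (b) follows from \eqref{eq:convexlower} and Lemma~\ref{lem:cap}.

For the upper bound in (a), apply Lemma~\ref{lem:chain} with $\rho\in(\delta/8,\delta/4]$. Then $J\le CL$ and $\log|T|\le8h_{\delta/8}(K)/\delta$. If $m\ge CL^2\delta^{-2}h_{\delta/8}(K)$, some $A$ satisfies $|d_A-d|\le\delta/2$ on $T\times T$. We compose $x\mapsto\operatorname{sign}Ax$ with a nearest point map $K\to T$. This adds at most $2\rho\le\delta/2$ to the error.

For the upper bound in (b), let $m\ge CL^2\delta^{-2}h(K)$. By Lemma~\ref{lem:cap} we also have $m\ge CL^2n/\delta$. Apply Lemma~\ref{lem:chain} with $\rho\in(\delta^2/200,\delta^2/100]$. Then $J\le CL$, and a volume comparison gives $\log|T|\le CnL$. If the constant in the choice of $m$ is large enough, each of the following events has probability at least $5/6$:
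\begin{enumerate}[(i)]
\item $|d_A-d|\le\delta/4$ on $T\times T$;
\item for every $x_0\in T$, at most $\delta m/8$ rows satisfy $|\ip{a_i}{x_0}|\le\delta/16$;
\item $\|A\|\le2\sqrt m$.
\end{enumerate}
For (i) we use Markov's inequality. In (ii), each row satisfies the inequality with probability at most $\delta/16$, so by Chernoff's bound the event fails with probability at most $|T|e^{-c\delta m}$. Event (iii) is the usual bound on the norm of a Gaussian matrix with $m\ge Cn$.

Assume that all three events occur. We pass from $T$ to $K$ by a margin argument, as in \cite{PV}. Given $x\in K$, choose $x_0\in T$ with $\|x-x_0\|_2\le\pi\rho$. By (iii), the number of rows with $|\ip{a_i}{x-x_0}|>\delta/16$ is at most $4m(16\pi\rho/\delta)^2\le\delta m/8$. Together with (ii), this gives $d_A(x,x_0)\le\delta/4$. By (i) and the triangle inequality,
$$
|d_A(x,y)-d(x,y)|\le\delta/4+2\cdot\delta/4+2\rho\le\delta,\qquad x,y\in K.
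$$
This completes the proof. \qed

\section{Two examples}\label{sec:examples}

\begin{proposition}[Equidistant sets]\label{prop:examples}
Let $\log N\ge1/\delta$.
\begin{enumerate}[(a)]
\item The simplex $K=\{e_i/\sqrt2:\ i\in[N]\}$ satisfies $m_1(K,\delta)\le C\delta^{-2}L^{-1}\log N$.
\item If $K\subset S^{n-1}$ consists of $N$ points at mutual distances $d=\sqrt\delta$, then $b(K,\delta)\le C\delta^{-1}\log N$.
\end{enumerate}
\end{proposition}

In (a) we have $w_{2\delta}(K)^2\sim\log N$. So the lower bound of Theorem~\ref{thm:main} for $p=1$ must lose at least a factor $L$. In (b) we have $\delta^{-2}h_{2\delta}(K)\ge\frac12\delta^{-3/2}\log N$. So Theorem~\ref{thm:convex}(a) fails without convexity.

\begin{proof}
Let $\xi,\xi'$ be independent copies of a bounded nonnegative random variable, and put $\zeta=\min(\xi,\xi')$. Then $|\xi-\xi'|=\xi+\xi'-2\zeta$. Suppose that $t>0$ and
\begin{equation}\label{eq:scheme}
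mt^2\ge8\E\xi^2,\qquad mt^2\ge C\big(\E\zeta^2+t\|\zeta\|_\infty\big)\log N .
\end{equation}
Draw $2N$ vectors in $\R^m$ whose coordinates are independent copies of $\xi$. By Chebyshev's and Markov's inequalities, with probability at least $3/4$, at least $N$ of the vectors have coordinate average within $t$ of $\E\xi$. By Bernstein's inequality, with probability at least $3/4$, the coordinatewise minimum of every pair has average within $t$ of $\E\zeta$. So there are $N$ vectors $y_i$ with
$$
\big|m^{-1}\|y_i-y_j\|_1-\E|\xi-\xi'|\big|\le4t,\qquad i\ne j.
$$

(a) Take $\xi=\min(1/U,1/\delta)$ with $U$ uniform on $(0,1)$, and $t=\delta L/4$. Then
$$
\E\xi=1+L,\qquad\E\xi^2\le2/\delta,\qquad\E\zeta\le2,\qquad\E\zeta^2=1+2L .
$$
Thus $\E|\xi-\xi'|\ge2L-2\ge L$, and \eqref{eq:scheme} holds for $m\ge C\delta^{-2}L^{-1}\log N$. Dividing the vectors by $m\E|\xi-\xi'|$ gives the required embedding.

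(b) Let $\xi$ be a Bernoulli variable with mean $q\le1/2$, where $2q(1-q)=\sqrt\delta$, and let $t=\delta/4$. Then $\E\xi^2\le\sqrt\delta$ and $\E\zeta^2\le\delta$. So \eqref{eq:scheme} holds for $m\ge C\delta^{-1}\log N$.
\end{proof}

\end{document}
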